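\documentclass{elsarticle}

\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ff}{\varphi}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\WB}{\mathcal{WBGA}(\mathrm{co})}
\newcommand{\WBD}{\mathcal{WBGA}(\Delta,\mathrm{co})}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem*{Remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Lower Bounds for Biorthogonal Greedy Algorithms\\ with $k$-Term Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weak Biorthogonal Greedy Algorithms minimize a convex function with a Lipschitz derivative at the rate $O(m^{-1})$ if the minimizer lies in the convex hull of the dictionary.
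On smooth dictionaries the Chebyshev algorithm, which recomputes all coefficients, is known to be much faster.
We determine how much of this gain is available to algorithms of the class that, apart from rescaling, change at most $k$ coefficients per iteration.
Let the objective be smooth and strongly convex on a Hilbert space, let the dictionary be a nondegenerate $C^{k-1}$ family with $d$ parameters, and let the minimizer be the integral of this family against a measure that is not singular.
We prove that on no such problem can such an algorithm, with a constant weakness parameter, have error $O(m^{-\alpha})$ with $\alpha>1+2(k-1)/d$.
For all $k$ and $d$ this exponent is attained for a suitable problem, algorithm, and weakness parameter.
We also give an analytic dictionary for which no fixed $k$ yields an exponent above $1$ on these problems, although the Chebyshev algorithm converges faster than any power.
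Finally, if inaccuracies $O(m^{-\varkappa})$ are allowed in the error reduction step, then the best possible exponent is unchanged for $\varkappa>2+2(k-1)/d$ and jumps to $2+2(k-1)/d$ otherwise.
\end{abstract}

\maketitle

\section{Introduction}
The subject of this paper is the trade-off between the cost of one iteration of a greedy algorithm and its rate of convergence.
Given a convex function $E$ on a space $X$ and a dictionary $\D\subset X$, a greedy algorithm builds sparse linear combinations $G_1,G_2,\dots$ of elements of $\D$ (atoms). We measure its performance by
\[
	a_m:=E(G_m)-\min_{x\in X}E(x).
\]

Dereventsov and Temlyakov~\cite{DT}, extending their work on approximation~\cite{DT0}, isolated three properties that suffice for the standard analysis of such algorithms. These properties define the class $\WB$ of Weak Biorthogonal Greedy Algorithms for convex optimization.
If $E$ has a quadratic modulus of smoothness and its minimizer lies in the closed convex hull $\A_1(\D)$ of the dictionary, then every member of the class with a constant weakness parameter satisfies
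\begin{equation}\label{eq:DT}
	a_m=O(m^{-1})
\end{equation}
\cite[Theorem~2.2]{DT}. The same holds when the steps are performed with errors $O(m^{-2})$ \cite[Theorem~3.2]{DT}.
The class contains algorithms of very different cost. The Weak Chebyshev Greedy Algorithm (WCGA(co)) recomputes all $m$ coefficients, whereas the relaxed algorithms change one coefficient and rescale.

Estimate~\eqref{eq:DT} is sharp for general dictionaries, because of lower bounds for best $m$-term approximation (see e.g.~\cite{J}, and~\cite{BT} for individual elements).
These examples use high-dimensional or noncompact dictionaries, and for compact ones much more is true.
Siegel and Xu~\cite{SX} showed that the Orthogonal Greedy Algorithm benefits from fast decay of the entropy numbers $\ve_m(\A_1(\D))$.
Li and Zhang~\cite[Theorem~3.6]{LZ} proved a version for convex objectives. In a Hilbert space, for $E$ with a Lipschitz derivative and a minimizer in a multiple of $\A_1(\D)$, it gives
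\begin{equation}\label{eq:LZ}
	a_m\le C\,\ve_m(\A_1(\D))^2\quad\text{for the WCGA(co).}
\end{equation}
For the shifts of an infinitely differentiable periodic function, the right-hand side decays faster than any power of $m$.

We ask how far~\eqref{eq:DT} can be improved for the cheap members of the class, namely those that change at most $k$ coefficients and rescale.
For smooth strongly convex $E$, regular $d$-parameter dictionaries, and diffuse minimizers (see Section~\ref{sec:prelim}), the limit is
\begin{equation}\label{eq:main}
	m^{-1-2(k-1)/d}.
\end{equation}
The lower bound holds along a subsequence of iterations, up to logarithms when $k=1$. It applies to each individual problem and to every rule for choosing the $k$ atoms and their coefficients.
In this it differs from lower bounds based on a dictionary built for a particular algorithm, such as the one for matching pursuit in~\cite{KS}.

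The closest earlier argument known to us is that of Canon and Cullum~\cite{CC}.
They showed that the Frank--Wolfe algorithm with line search, when it zigzags toward a face of a polytope, has error at least $m^{-1-\ve}$ infinitely often. Its steps have a divergent sum, and each step lowers $E$ by an amount comparable to its square.
For $k=1$ our bound is an adaptation of this idea, and our main concern is $k\ge2$.
In that case the steps may be summable, and a short step may have huge coefficients because neighboring atoms are almost collinear.
We handle this by showing that $k$-term updates force convergence in a stronger norm, in which sparse approximation is slow.

In Section~\ref{sec:main} we state the lower bound, show that~\eqref{eq:main} is attained, and give a dictionary for which no fixed $k$ improves the exponent in~\eqref{eq:DT}.
In Section~\ref{sec:err} we treat algorithms with errors and find that inaccuracies within the tolerance of~\cite{DT} permit rates that exact algorithms cannot reach.
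Sections~\ref{sec:pr2} and~\ref{sec:pr3} contain the proofs.

\section{Weak Biorthogonal Greedy Algorithms with $k$-term updates}\label{sec:main}

\subsection{Preliminaries}\label{sec:prelim}
Let $X$ be a real Hilbert space.
A dictionary $\D$ is a symmetric subset of the unit ball of $X$ with dense span.
We write $\Sigma_k$ for the set of linear combinations of at most $k$ atoms, and $\|F\|_\D:=\sup_{\ff\in\D}\ip{F}{\ff}$.
Throughout the paper $k,d\ge1$ are integers and
\[
	r:=k-1,\qquad \beta:=(k-1)/d.
\]

Let $\Theta$ be the cube $[0,1]^d$ or the torus $\T^d=\R^d/\Z^d$.
We call a dictionary $\D=\{\pm g_\theta\}_{\theta\in\Theta}$ {\it $r$-regular} if the map $\theta\mapsto g_\theta$ is of class $C^r$ and the operator
\[
	U:X\to C^r(\Theta),\qquad (Uh)(\theta):=\ip{h}{g_\theta},
\]
has dense range.
The last condition is a form of linear independence.
Here are two examples, in which $g_\theta=g(\cdot-\theta)$ and $\|g\|\le1$.
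\begin{itemize}
	\item Let $\Theta=\T^d$, $X=L_2(\T^d)$, and let $g\in W_2^r(\T^d)$ have no vanishing Fourier coefficients. Then the range of $U$ contains all trigonometric polynomials. We denote this dictionary by $\D(g)$.
	\item Let $\Theta=[0,1]^d$, let $0\ne g\in W_2^r(\R^d)$, and let $X$ be the closed span of the atoms in $L_2(\R^d)$. A functional annihilating the range of $U$ is a compactly supported distribution $T$ with $\hat g\hat T=0$. It vanishes because $\hat T$ is analytic.
\end{itemize}
We call $x\in X$ {\it diffuse} if $x=\int_\Theta g_\theta\,d\mu(\theta)$ for a finite signed measure $\mu$ with a nonzero absolutely continuous part.
Such an element lies in a multiple of $\A_1(\D)$.

\smallskip\noindent
{\bf Assumptions.}
The dictionary is $(k-1)$-regular. The function $E$ is Fr\'echet-differentiable and, for some $0<\kappa\le\gamma$ and all $x,y\in X$,
\begin{equation}\label{eq:E}
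	\kappa\|y-x\|^2\le E(y)-E(x)-\ip{E'(x)}{y-x}\le\gamma\|y-x\|^2.
\end{equation}
The minimizer $x^*$ of $E$ is diffuse.

\subsection{The class of algorithms}
Fix $t\in(0,1]$ and set $G_0=0$.
According to~\cite{DT}, an algorithm belongs to $\WB$ with the weakness parameter $t$ if for each $m\ge1$ it produces $\ff_m\in\D$ and $G_m\in X$ with the following properties.
\begin{enumerate}[label=\bf(\arabic*), leftmargin=.5in]
	\item\label{gs} Greedy selection: $\ip{-E'(G_{m-1})}{\ff_m}\ge t\,\|E'(G_{m-1})\|_\D$.
	\item\label{er} Error reduction: $E(G_m)\le\inf_{\lambda\ge0}E(G_{m-1}+\lambda\ff_m)$.
	\item\label{bo} Biorthogonality: $\ip{E'(G_m)}{G_m}=0$.
\end{enumerate}
All weakness parameters below are constant in $m$.
We say that an algorithm has {\it $k$-term updates} if for each $m\ge1$
\begin{equation}\label{eq:upd}
	G_m=(1+\omega_m)G_{m-1}+w_m,\qquad \omega_m\in\R,\quad w_m\in\Sigma_k.
\end{equation}
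In our lower bounds the atoms forming $w_m$ are arbitrary.
In our examples they are among $\pm\ff_1,\dots,\pm\ff_m$, so that $G_m$ is $m$-sparse.

\subsection{Examples of algorithms}
Each of the following algorithms selects $\ff_m$ by~\ref{gs}.

\smallskip\noindent
{\bf Weak Greedy Algorithm with Free Relaxation (WGAFR(co)).}
The element $G_m$ minimizes $E$ on $\spn\{G_{m-1},\ff_m\}$.

\smallskip\noindent
{\bf Rescaled Weak Relaxed Greedy Algorithm (RWRGA(co)).}
The number $\lambda_m\ge0$ minimizes $E(G_{m-1}+\lambda\ff_m)$, and $G_m$ minimizes $E$ on the line spanned by $G_{m-1}+\lambda_m\ff_m$.

\smallskip\noindent
{\bf Partially corrective algorithms.}
The element $G_m$ minimizes $E$ on the span of $G_{m-1}$, $\ff_m$, and $k-1$ further atoms. These may be the most recent atoms, the ones nearest to $\ff_m$, or any others.

\smallskip
In each case $G_m$ minimizes $E$ on a subspace containing the result of the line search, so~\ref{er} and~\ref{bo} hold.
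The first two algorithms have $1$-term updates, and the last ones have $k$-term updates.
The WCGA(co) minimizes $E$ on $\spn\{\ff_1,\dots,\ff_m\}$ and is not subject to~\eqref{eq:upd}.

\subsection{Lower bounds and their sharpness}
We begin with the general lower bound.

\begin{Theorem}\label{thm:low}
Under the Assumptions, for every algorithm from $\WB$ with $k$-term updates there is $c>0$ such that
\[
	\sum_{n\ge m}\sqrt{a_n/n}\ge c\,m^{-\beta},\qquad m\ge1.
\]
In particular, if $k\ge2$, then
\[
	\limsup_{m\to\infty}m^{1+2(k-1)/d}\,a_m>0,
\]
and if $k=1$, then $a_m\ne O(m^{-1}(\log m)^{-2-\ve})$ for every $\ve>0$.
\end{Theorem}

Thus an error $O(m^{-\alpha})$ on even one problem satisfying the Assumptions requires $k\ge1+d(\alpha-1)/2$.

For $k=1$ the exponent is attained by~\eqref{eq:DT}.
For $k\ge2$ the order is attained exactly.

\begin{Theorem}\label{thm:sharp}
Let $k\ge2$, $s:=k-1+2d$, and
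\[
	g(x):=c_0+c_1\sum_{\nu\in\Z^d\setminus\{0\}}|\nu|^{-s}e^{2\pi i\nu\cdot x},
\]
where $c_0,c_1>0$ are such that $g>0$ and $\|g\|=1$.
There exist a diffuse $f\in\A_1(\D(g))$, a number $t>0$, and sequences $\{\ff_m\}$, $\{G_m\}$ that satisfy~\ref{gs}--\ref{bo} and~\eqref{eq:upd} for $E(x)=\|f-x\|^2$, such that $G_m\in\spn\{\ff_1,\dots,\ff_m\}$ and
\[
	a_m=O\big(m^{-1-2(k-1)/d}\big).
\]
\end{Theorem}

Additional smoothness of the dictionary improves~\eqref{eq:LZ}. For $k$-term updates it can remove the whole gain in the exponent.

\begin{Theorem}\label{thm:ultra}
Let $\hat g(\nu)=c\exp(-|\nu|_\infty!)$, $\nu\in\Z^d$, with $c>0$ such that $\|g\|=1$, and let $\D=\D(g)$.
Let $E$ satisfy~\eqref{eq:E} and have a diffuse minimizer.
Then for every $k$, every algorithm from $\WB$ with $k$-term updates, and every $\ve>0$,
\[
	\limsup_{m\to\infty}m^{1+\ve}a_m=\infty.
\]
\end{Theorem}

For this dictionary $\A_1(\D)$ is bounded in every Sobolev space.
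By~\eqref{eq:LZ}, the WCGA(co) solves the same problems with $a_m=O(m^{-\alpha})$ for every $\alpha$.

\begin{Remark}
The sequences in Theorem~\ref{thm:sharp} are built together with $f$. They show that Theorem~\ref{thm:low} cannot be strengthened, and we do not claim that a practical rule attains this rate.
Our lower bounds also do not cover methods that store further dense directions, such as momentum methods.
\end{Remark}

\section{Algorithms with $k$-term updates and errors}\label{sec:err}
The class $\WBD$ of~\cite{DT} depends on a sequence $\Delta=\{\delta_m,\epsilon_m\}$ with $\delta_m\in[0,1]$ and $\epsilon_m\ge0$.
Its members satisfy~\ref{gs}, keep $E(G_m)$ bounded, and obey the following conditions in place of~\ref{er} and~\ref{bo}:
\begin{equation}\label{eq:err}
	E(G_m)\le\inf_{\lambda\ge0}E(G_{m-1}+\lambda\ff_m)+\delta_m,\qquad |\ip{E'(G_m)}{G_m}|\le\epsilon_m.
\end{equation}
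Two examples are the WGAFR($\Delta$,co), which minimizes to accuracy $\delta_m$, and the RWRGA($\Delta$,co), which performs each of its two minimizations to accuracy $\delta_m/2$.

\begin{Theorem}\label{thm:lowerr}
Under the Assumptions, consider an algorithm from $\WBD$ with $k$-term updates and non-increasing $\{\delta_m\}$.
There is $c>0$ such that for all $m\ge1$
\[
	\sum_{n\ge m}\Big(\sqrt{a_n/n}+\sqrt{\delta_n}\Big)\ge c\,m^{-\beta}
	\qquad\text{and}\qquad
	\sum_{n\ge m}\sqrt{a_n}\ge c\,m^{-\beta}.
\]
\end{Theorem}

The first inequality loses its force when $\delta_m$ is of order $m^{-2-2\beta}$.
At that point the exponent allowed by the second inequality is attained.

\begin{Theorem}\label{thm:sharperr}
\begin{enumerate}[label=\rm(\alph*)]
	\item Let $k\ge2$ and let $g$ be as in Theorem~\ref{thm:sharp}.
	There exist a diffuse $f\in\A_1(\D(g))$, a number $t>0$, and a realization of $\WBD$ for $E(x)=\|f-x\|^2$ with $k$-term updates, such that $G_m\in\spn\{\ff_1,\dots,\ff_m\}$, $\epsilon_m=0$, and
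	\[
		\delta_m=O(m^{-2-2\beta}),\qquad a_m=O(m^{-2-2\beta}).
	\]
	\item Let $g$ be a real function on $\T^d$ with $\|g\|=1$ and $0<\hat g(\nu)\le C(1+|\nu|)^{-2d}$. Let $\D=\D(g)$ and $E(x)=\|\hat g(0)-x\|^2$.
	For every $t\in(0,1)$ there is a common realization of the RWRGA($\Delta$,co) and the WGAFR($\Delta$,co) with $\epsilon_m=0$, $\delta_m=O(m^{-2})$, and $a_m=O(m^{-2})$.
\end{enumerate}
\end{Theorem}

The minimizer in~(b) corresponds to the Lebesgue measure. By Theorem~\ref{thm:low}, no exact realization of these two algorithms has an exponent above $1$ there.
A related effect was observed numerically in~\cite{BLO}, where kernel herding with fixed steps outperformed its line search version.

Theorems~\ref{thm:sharp}, \ref{thm:lowerr}, \ref{thm:sharperr} and estimate~\eqref{eq:DT} give the complete answer for errors of power type.

\begin{Corollary}
Let $\varkappa>0$. Consider all problems satisfying the Assumptions and all algorithms from $\WBD$ with $k$-term updates, some $t>0$, and $\delta_m=O(m^{-\varkappa})$.
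The largest $\alpha$ for which $a_m=O(m^{-\alpha})$ occurs is
\[
	\alpha=\begin{cases}
		1+2(k-1)/d,&\varkappa>2+2(k-1)/d,\\
		2+2(k-1)/d,&\varkappa\le2+2(k-1)/d.
	\end{cases}
\]
\end{Corollary}

\section{Proofs for Section~\ref{sec:main}}\label{sec:pr2}

\subsection{Lower bounds}
In this subsection the Assumptions are in force. The constants $c,C>0$ may depend on the problem and the algorithm, but not on the iteration.
We use the following standard consequences of~\eqref{eq:E}:
\begin{equation}\label{eq:mon}
\begin{gathered}
	\ip{E'(x)-E'(y)}{x-y}\ge2\kappa\|x-y\|^2,\qquad \|E'(x)-E'(y)\|\le2\gamma\|x-y\|,\\
	\kappa\|G_m-x^*\|^2\le a_m\le\gamma\|G_m-x^*\|^2.
\end{gathered}
\end{equation}

Let $\|\cdot\|_*$ be the norm of $C^r(\Theta)^*$.
The operator $U$ is compact by the Arzel\`a--Ascoli theorem and has dense range. Hence $U^*:C^r(\Theta)^*\to X$ is compact and injective.
On measures it is given by $U^*\sigma=\int g_\theta\,d\sigma$.
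We write
\[
	x^*=U^*\mu,\qquad G_m=U^*\mu_m,\qquad w_m=U^*\sigma_m,
\]
where $\sigma_m$ is supported on at most $k$ points and $\mu_m$ on at most $km$ points.

\begin{Lemma}\label{lem:norm}
If a measure $\sigma$ is supported on at most $k$ points, then $\|\sigma\|_*\le C\|U^*\sigma\|$.
Consequently, bounded subsets of $\Sigma_k$ are precompact.
\end{Lemma}
\begin{proof}
We use Kergin interpolation~\cite{K} in the form given by Micchelli~\cite{M}.
If $\Phi$ is of class $C^r$ on a convex set containing $z_0,\dots,z_r$, then the polynomial
\[
	\Psi(z)=\sum_{j=0}^r\int\Phi^{(j)}(\tau_0z_0+\dots+\tau_jz_j)(z-z_0,\dots,z-z_{j-1})\,d\tau_1\cdots d\tau_j
\]
agrees with $\Phi$ at these points. The $j$-th integral is taken over the simplex $\tau_i\ge0$, $\tau_0+\dots+\tau_j=1$.

On the cube we apply this formula directly.
The torus is first embedded in $\R^{2d}$ as a product of circles, and $\Phi$ is extended by radial projection and a fixed cutoff.
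In both cases we obtain a finite-dimensional space $\mathcal P\subset C^r(\Theta)$ and a constant $C_1$ with the following property. Whenever $\|\Phi\|_{C^r}\le1$, some $\Psi\in\mathcal P$ with $\|\Psi\|_{C^r}\le C_1$ agrees with $\Phi$ on the support of $\sigma$.

The range of $U$ is dense and balls in $\mathcal P$ are compact. Hence there is $C_2$ such that every such $\Psi$ satisfies $\|\Psi-Uh\|_{C^r}\le1/2$ for some $h$ with $\|h\|\le C_2$.
Therefore
\[
	\int\Phi\,d\sigma=\int\Psi\,d\sigma\le C_2\|U^*\sigma\|+\tfrac12\|\sigma\|_*.
\]
Taking the supremum over $\Phi$ proves the inequality.
The last claim follows from the compactness of $U^*$.
\end{proof}

The first part of the next lemma is Bakhvalov's argument for quadrature formulas~\cite{B}.

\begin{Lemma}\label{lem:far}
If $\sigma$ is supported on at most $n$ points, $n\ge1$, then $\|\mu-\sigma\|_*\ge cn^{-\beta}$.
Moreover, $\dist(x^*,\Sigma_k)>0$.
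\end{Lemma}
\begin{proof}
Take a smooth $\psi$ supported in $(0,1)^d$ with $\int\psi=1$. Let $\psi_I$ be its copy of the same height on a dyadic cube $I$ of side $h$.
For almost every $\theta$, the quantity $h^{-d}\int\psi_I\,d\mu$ with $I\ni\theta$ tends, as $h\to0$, to the density of the absolutely continuous part of $\mu$ at $\theta$.
Hence, for all small $h$, at least $ch^{-d}$ cubes satisfy $|\int\psi_I\,d\mu|\ge ch^d$.

Choose such an $h\asymp n^{-1/d}$ with $ch^{-d}\ge2n$.
At least half of these cubes have no point of the support of $\sigma$ in their interior.
Summing over them with suitable signs, we obtain $\Phi=h^r\sum\pm\psi_I$ with $\|\Phi\|_{C^r}\le C$ and $\int\Phi\,d(\mu-\sigma)\ge ch^r$.
This proves the first claim.

Suppose now that $U^*\sigma^{(n)}\to x^*$, where each $\sigma^{(n)}$ is supported on at most $k$ points.
By Lemma~\ref{lem:norm} the norms $\|\sigma^{(n)}\|_*$ are bounded. Thus the convergence $\int\Phi\,d\sigma^{(n)}\to\int\Phi\,d\mu$ extends from the range of $U$ to all $\Phi\in C^r(\Theta)$.
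Along a subsequence the supporting points converge, and then $\mu$ is supported on their limits.
This contradicts the assumption on $\mu$.
\end{proof}

Denote $V_m:=G_m-G_{m-1}$.
The next two lemmas bound the length of the trajectory from below and from above.

\begin{Lemma}[{\bf Path Length Lemma}]\label{lem:path}
Let~\eqref{eq:upd} hold and $G_m\to x^*$. Then for all large $m$
\begin{equation}\label{eq:split}
	|\omega_m|+\|w_m\|\le C\|V_m\|
\end{equation}
and $\sum_{n>m}\|V_n\|\ge cm^{-\beta}$.
If this series converges, then $\sup_m\|\mu_m\|_*<\infty$.
\end{Lemma}
\begin{proof}
We have $V_m=\omega_mG_{m-1}+w_m$, so $\|V_m\|\ge|\omega_m|\dist(G_{m-1},\Sigma_k)$.
By Lemma~\ref{lem:far} this distance has a positive limit, which gives~\eqref{eq:split}.

We may now assume that $\sum\|V_n\|<\infty$.
Then $\pi_m:=\prod_{n>m}(1+\omega_n)$ tends to $1$, and
\[
	\pi_n\mu_n-\pi_{n-1}\mu_{n-1}=\pi_n\sigma_n.
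\]
By Lemma~\ref{lem:norm} and~\eqref{eq:split}, $\|\sigma_n\|_*\le C\|V_n\|$ for large $n$.
Hence $\pi_n\mu_n$ converges in $C^r(\Theta)^*$, and its limit is $\mu$ because $U^*$ is injective.
In particular, the norms $\|\mu_n\|_*$ are bounded.
Finally, for large $m$, Lemma~\ref{lem:far} gives
\[
	c(km)^{-\beta}\le\|\mu-\pi_m\mu_m\|_*\le C\sum_{n>m}\|V_n\|.\qedhere
\]
\end{proof}

\begin{Lemma}[{\bf Step Length Lemma}]\label{lem:step}
Let~\ref{gs}, \eqref{eq:upd}, and the first inequality in~\eqref{eq:err} hold with non-increasing $\delta_m\ge0$, and let $G_m\to x^*$. Then for all large $m$
\[
	\sum_{n\ge2m}\|V_n\|\le C\sum_{j\ge m}\Big(\sqrt{a_j/j}+\sqrt{\delta_j}\Big).
\]
\end{Lemma}
\begin{proof}
Put $F_n:=E'(G_n)$.
By~\ref{gs}, \eqref{eq:E}, and~\eqref{eq:err}, for every $\lambda\ge0$ we have $a_{n+1}\le a_n-\lambda t\|F_n\|_\D+\gamma\lambda^2+\delta_{n+1}$. Therefore
\begin{equation}\label{eq:grad}
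	t^2\|F_n\|_\D^2\le4\gamma(a_n-a_{n+1}+\delta_{n+1}).
\end{equation}

By~\eqref{eq:split}, Lemma~\ref{lem:norm}, and the convergence of $G_n$, the vectors $V_n/\|V_n\|$ with $V_n\ne0$ form a precompact set.
Since $\spn\D$ is dense, there is $A$ such that each of them lies within $\kappa/(2\gamma)$ of $A\cdot\A_1(\D)$.
Now~\eqref{eq:mon} gives
\[
	2\kappa\|V_n\|^2\le\ip{F_n-F_{n-1}}{V_n}\le A\|F_n-F_{n-1}\|_\D\|V_n\|+\kappa\|V_n\|^2.
\]
Hence $\|V_n\|\le C(\|F_n\|_\D+\|F_{n-1}\|_\D)$.
By~\eqref{eq:grad} and the Cauchy--Schwarz inequality,
\[
	\frac1j\sum_{n=j+1}^{2j}\|V_n\|\le C\Big(\frac1j\sum_{n=j}^{2j}\|F_n\|_\D^2\Big)^{1/2}\le C\Big(\frac{a_j}{j}+\delta_j\Big)^{1/2}.
\]
It remains to sum over $j\ge m$. Each $n\ge2m$ receives the weight $\sum_{n/2\le j<n}1/j\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
We may assume that $\sum\sqrt{a_n/n}<\infty$.
Since $a_n$ is non-increasing, it tends to zero, and so $G_n\to x^*$.
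Lemmas~\ref{lem:path} and~\ref{lem:step} with $\delta_n=0$ give the inequality for large $m$, and hence for all $m$ with a smaller $c$.
If one of the two remaining claims failed, the left-hand side would be $o(m^{-\beta})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ultra}]
The dictionary is $r$-regular for every $r$.
Suppose that $a_m\le Cm^{-1-\ve}$.
By Lemmas~\ref{lem:step} and~\ref{lem:path} the norms $\|\mu_m-\mu\|_*$ are bounded, so $|\hat\mu_m(\nu)-\hat\mu(\nu)|\le C(1+|\nu|)^r$.

Put $\alpha_j:=\exp(-j!)$ and $y_m:=G_m-x^*$. Let $L_j$ be the orthogonal projection onto the frequencies $|\nu|_\infty\le j$.
Then, uniformly in $m$,
\[
	\|y_m-L_jy_m\|^2\le C\sum_{|\nu|_\infty>j}|\nu|^{2r}\alpha_{|\nu|_\infty}^2=o(\alpha_{j+1}),\qquad j\to\infty.
\]
Let $j$ be large and suppose that $a_m\ge\alpha_{j+1}$.
Then $\|y_m-L_jy_m\|\le\frac{\kappa}{2\gamma}\|y_m\|$, and~\eqref{eq:mon} yields
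\[
	2\kappa\|y_m\|^2\le\ip{F_m}{y_m}\le\|L_jF_m\|\,\|y_m\|+\kappa\|y_m\|^2.
\]
Thus $\|L_jF_m\|^2\ge ca_m$. By Parseval's identity,
\[
	\|F_m\|_\D^2\ge\int_{\T^d}\ip{F_m}{g_\theta}^2\,d\theta\ge c\,\alpha_j^2\|L_jF_m\|^2\ge c\,\alpha_j^2a_m.
\]
Now~\eqref{eq:grad} shows that $a_{m+1}\le(1-c\alpha_j^2)a_m$ as long as $a_m\ge\alpha_{j+1}$.
Since $\exp(-c/\alpha_j)=o(\alpha_{j+1})$, for large $j$ we obtain
\[
	a_n\le\alpha_{j+1}\quad\text{for all }n\ge m_j:=\lceil\alpha_j^{-3}\rceil.
\]

Choose $\vartheta\in(0,1)$ with $(1+\ve)(1-\vartheta)>1$.
For $n\ge m_j$ we have $a_n\le C\alpha_{j+1}^\vartheta n^{-(1+\ve)(1-\vartheta)}$. Hence
\[
	\sum_{n\ge m_j}\sqrt{a_n/n}\le C\alpha_{j+1}^{\vartheta/2}=C\alpha_j^{(j+1)\vartheta/2}=o(m_j^{-\beta}),
\]
which contradicts Theorem~\ref{thm:low}.
\end{proof}

\subsection{The extremal example}
From now on $X=L_2(\T^d)$. For an integer $M\ge1$ let $\Lambda_M:=M^{-1}\Z^d/\Z^d$, and define
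\[
	T_\theta h:=h(\cdot-\theta),\qquad S_Mh:=h(M\,\cdot),\qquad P_M:=M^{-d}\sum_{\theta\in\Lambda_M}T_\theta.
\]
The operator $P_M$ is the orthogonal projection onto the frequencies in $M\Z^d$, and $S_M$ is an isometry onto its range.

We enumerate the dyadic points $\theta_1=0,\theta_2,\dots$ in the manner of van der Corput. Once $\Lambda_{2^i}$ is listed, we append $2^d-1$ translates of this list to complete $\Lambda_{2^{i+1}}$.

\begin{Lemma}\label{lem:vdc}
If $\|P_Lz\|\le\eta L^{-2d}$ for $L=1,2,4,\dots$, then $\|\sum_{i\le n}T_{\theta_i}z\|\le2^{d+1}\eta$ for all $n$.
\end{Lemma}
\begin{proof}
Writing $n$ in base $2^d$ splits $\{\theta_1,\dots,\theta_n\}$ into cosets of the groups $\Lambda_L$, with fewer than $2^d$ cosets for each $L$.
The sum over one such coset has norm $L^d\|P_Lz\|\le\eta L^{-d}$.
\end{proof}

For $M$ a power of two, the {\it $M$-packet} of $z$ is the list $T_{\theta_1}z,\dots,T_{\theta_{M^d}}z$. Its sum is $M^dP_Mz$, and we call its members {\it pieces}.

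\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The algorithm will spread mass over finer and finer grids by means of $r$-th differences.
Such moves need not lower $E$.
We therefore add to the target a lacunary series whose gradual removal turns every move into a descent step.

For $v\in\R^d$ put $D_v:=(I-T_v)^rg\in\Sigma_k$. Since $r\ge1$, this function has mean zero.
Comparing Fourier coefficients, we find
\begin{equation}\label{eq:scale}
	\|D_v\|\le C|v|^r,\qquad P_MT_\theta D_v=M^{-s}S_MT_{M\theta}D_{Mv}.
\end{equation}
In particular $\|P_MT_\theta D_v\|\le C|v|^rM^{-2d}$, so Lemma~\ref{lem:vdc} applies to multiples of $T_\theta D_v$.

Let $Q$ be a power of two, $h:=1/(2Q)$, and $B_l:=(I+T_{he_l})/2$, where $e_1,\dots,e_d$ are the coordinate vectors.
Then $P_{2Q}=P_QB_1\cdots B_d$.
On the range of $P_Q$ we have $T_{he_l}^2=I$, so there $I-B_l=2^{-r}(I-T_{he_l})^r$. Telescoping gives
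\begin{equation}\label{eq:refine}
	P_{2Q}g-P_Qg=-2^{-r}\sum_{l=1}^dP_QB_1\cdots B_{l-1}D_{he_l}.
\end{equation}

\medskip\noindent{\it Step 1. A model path.}
Let $v_0:=(1/3,\dots,1/3)$ and $u:=D_{v_0}$, and consider the bounded set
\[
	\mathcal W:=\{-h^{-r}T_\theta D_{he_l}:\ 0<h\le1/2,\ \theta\in\T^d,\ 1\le l\le d\}.
\]
For $w\in\mathcal W$ the function $\phi\mapsto\ip{T_\phi u}{w}$ has mean zero and a Fourier coefficient of modulus $|\hat u(e_l)\hat w(e_l)|\ge c_1^2$.
Its maximum is therefore at least $c_1^2/2$.
By walking in small steps through a fine net of $\T^d$, we obtain points $\phi_0=0,\phi_1,\dots,\phi_p=0$ in $[0,1)^d$, $p\ge1$, such that the functions $u_i:=T_{\phi_i}u$ satisfy
\[
	\ip{u_{i+1}}{u_i}>0\quad(i<p),\qquad \max_i\ip{u_i}{w}\ge c_1^2/4\quad(w\in\mathcal W).
\]
Put $Z_i:=\sum_{l=i}^p\zeta^lu_l$ and $Z_{p+1}:=0$.
Since $\zeta^{-i}Z_i\to u_i$ as $\zeta\to0$, we can fix $\zeta\in(0,1)$ so that
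\begin{equation}\label{eq:Z}
	\ip{Z_0}{u}>0,\qquad \ip{Z_{i+1}}{u_i}>0\quad(i<p),\qquad \inf_{w\in\mathcal W}\max_{i\le p}\ip{Z_i}{w}>0.
\end{equation}
For $N$ a power of $4$, set $b:=N^{-2d-4r}$ and
\[
	Y_i:=Z_i+\sum_{j\ge1}b^jS_{N^j}Z_0,\qquad 0\le i\le p+1.
\]
Then $Y_i-Y_{i+1}=\zeta^iu_i$ and $Y_{p+1}=bS_NY_0$.
Fix $N$ so large that~\eqref{eq:Z} remains true with $Y_i$ in place of $Z_i$.

Since $Nv_0-v_0\in\Z^d$, formula~\eqref{eq:scale} gives $P_Nu=N^{-s}S_Nu$. Hence also $\ip{Y_{p+1}}{u_p}=bN^{-s}\ip{Y_0}{u}>0$.
We conclude that, with some $c>0$,
\begin{equation}\label{eq:Y}
\begin{aligned}
	\ip{Y}{u_i}&\ge c\quad\text{for all $i\le p$ and all $Y$ on the segment }[Y_i,Y_{i+1}],\\
	\max_{i\le p}\ip{Y_i}{w}&\ge c\quad\text{for all }w\in\mathcal W.
\end{aligned}
\end{equation}

\medskip\noindent{\it Step 2. The stages.}
We will choose a large integer $K$, then $j_0$ with $N^{j_0}\ge K$, and finally a small $\ve>0$.
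The constants $c,C$ below do not depend on $K$, $j_0$, $\ve$, or $j$.
For $j\ge j_0$ write
\[
	M:=N^j,\qquad \eta:=\ve K^{-1}M^{-4d-4r},
\]
so that $\ve b^j=K\eta M^{2d}$, and define
\begin{equation}\label{eq:R}
	R_j:=\ve b^jS_MY_0+\ve K^{-1}(c_0-P_{M^4}g).
\end{equation}
Then
\[
	R_j-R_{j+1}=K\eta M^{2d}\sum_{i=0}^p\zeta^iS_Mu_i+\ve K^{-1}\big(P_{(NM)^4}g-P_{M^4}g\big).
\]
We split this difference into packets of two kinds.

The {\it driving packet of type $i$} is the $M$-packet of $\zeta^i\eta M^rT_{\phi_i/M}D_{v_0/M}$.
By~\eqref{eq:scale} its pieces $z$ satisfy
\begin{equation}\label{eq:drive}
	P_Mz=\zeta^i\eta M^{-2d}S_Mu_i.
\end{equation}
Thus $KM^{3d}$ copies of this packet sum to $K\eta M^{2d}\zeta^iS_Mu_i$.

To the last term we apply~\eqref{eq:refine} with $Q=M^4,2M^4,\dots,(NM)^4/2$.
This represents it as the sum of at most $C$ many $Q$-packets, whose pieces have the form $z=-\chi\eta h^{-r}T_\theta D_{he_l}$ with $h=1/(2Q)$ and $c\le\chi\le C$.
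We regroup these pieces into at most $CM^{3d}$ many $M$-packets, called {\it refining packets}.
By~\eqref{eq:scale}, the pieces of one refining packet satisfy
\begin{equation}\label{eq:ref}
	P_Mz=\chi\eta M^{-2d}S_Mw
\end{equation}
with a common $w\in\mathcal W$.
Using~\eqref{eq:Y}, we assign to this packet a type $i\le p$ with $\ip{Y_i}{w}\ge c$.

Stage $j$ starts from $y=R_j$ and subtracts one piece per iteration, packet by packet.
For $i=0,\dots,p$ in turn, it subtracts first all refining packets of type $i$ and then the $KM^{3d}$ driving packets of type $i$.
It ends at $y=R_{j+1}$ after at most $CKM^{4d}$ iterations.

At every moment of the stage, including both ends,
\[
	y=K\eta M^{2d}S_MY+y'+y''.
\]
Here $Y$ accounts for the completed driving packets. It equals $Y_i$ during the refining packets of type $i$ and lies on $[Y_i,Y_{i+1}]$ during the driving ones.
The term $y'$ is $\ve K^{-1}(c_0-P_{M^4}g)$ minus the completed refining packets. It has mean zero, satisfies $P_My'=y'$, and
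\[
	\|y'\|\le\eta+CM^{3d}\cdot\eta M^{-d}\le C\eta M^{2d}.
\]
The term $y''$ comes from the unfinished packet, and $\|y''\|\le C\eta$ by Lemma~\ref{lem:vdc}.

Let $z$ be the next piece. Then $\|z\|\le C\eta$, and~\eqref{eq:Y}, \eqref{eq:drive}, \eqref{eq:ref} give
\begin{equation}\label{eq:desc}
	\ip{y}{z}=\ip{K\eta M^{2d}S_MY+y'}{P_Mz}+\ip{y''}{z}\ge(cK-C)\eta^2.
\end{equation}
If $x=P_Mx$ has mean zero, then $\|x\|_\D\le\|x\|\,\|P_Mg-c_0\|\le M^{-s}\|x\|$.
Since $K\le M$ and $r\ge1$, we obtain
\begin{equation}\label{eq:y}
	\|y\|_\D\le C\eta,\qquad \|y\|^2\le C\ve^2M^{-4d-8r}\le C\ve\eta.
\end{equation}

\medskip\noindent{\it Step 3. The target and the approximants.}
Let $g'$ be a shift of $g$ different from $g$, and put
\[
	f_0:=g+g',\qquad f:=f_0+R_{j_0}.
\]
The first term of $R_{j_0}$ is the sum of all driving pieces of all stages.
In stage $j$ the absolute values of their coefficients add up to at most $CKM^{4d}\eta M^r=C\ve M^{-3r}$.
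Hence $R_{j_0}=U^*\rho$, where $\rho$ has total variation at most $C\ve$ and absolutely continuous part $\ve K^{-1}d\theta$.
So $f$ is diffuse, and $f/3\in\A_1(\D)$ for small $\ve$.
Conditions~\ref{gs}--\ref{bo} are homogeneous, so we may work with $f$ and divide by $3$ at the end.

For each $y$ from Step~2, put $H:=f-y$ and let $G$ be the orthogonal projection of $f$ onto the line spanned by $H$:
\[
	G=H+\frac{\ip{y}{H}}{\|H\|^2}H,\qquad E(G)=\|y\|^2-\|G-H\|^2.
\]
These elements are our approximants, and they satisfy~\ref{bo}.
From~\eqref{eq:y} and the bound for $\rho$ we get $\|H-f_0\|\le C\ve$, $|\ip{y}{f_0}|\le C\eta$, and
\[
	|\ip{y}{H}-\ip{y}{f_0}|=\big|\ip{y}{R_{j_0}}-\|y\|^2\big|\le C\ve\eta.
\]
Let $\Pi$ be the orthogonal projection onto $f_0^\perp$. For small $\ve$ it follows that
\begin{equation}\label{eq:G}
	\|G-H\|\le C\eta,\qquad \|f-G\|_\D\le C\eta,\qquad \|f-G-\Pi y\|\le C\ve\eta.
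\end{equation}
In particular, $G$ is a nonzero multiple of $H$.
Each iteration adds one piece to $H$, so~\eqref{eq:upd} holds.

\medskip\noindent{\it Step 4. Error reduction.}
By~\eqref{eq:desc} and~\eqref{eq:G}, one iteration lowers $E$ by at least
\[
	\|y\|^2-\|y-z\|^2-C\eta^2\ge(cK-C)\eta^2.
\]
A line search along any atom lowers $E$ by at most $\|f-G\|_\D^2\le C\eta^2$.
Thus, for large $K$, condition~\ref{er} holds whichever $\ff_m$ is selected.

\medskip\noindent{\it Step 5. Greedy selection.}
We show that all atoms needed in stage $j+1$ can be selected, up to sign, during stage $j$.

As $M\to\infty$, the functions $M^rD_{v_0/M}$ converge in $L_2$ to $\tilde g:=(v_0\cdot\nabla)^rg$.
For $\psi\in\D$ we have $\Pi\psi=U^*\sigma$, where $\sigma$ is a nonzero measure on at most three points.
The function $\theta\mapsto\ip{T_\theta\tilde g}{\Pi\psi}$ does not vanish identically. Otherwise $\hat\sigma(\nu)=0$ whenever $v_0\cdot\nu\ne0$, and $\sigma$ would be invariant under all shifts in the direction $v_0$.
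By the compactness of $\D$, this function has modulus at least $c$ on some ball of radius $c$, with $c$ independent of $\psi$.
Hence, if $K$ is large, at least $cM^d$ pieces $z$ of the driving packet of type $0$ satisfy
\[
	|\ip{\Pi z}{\psi}|\ge c\eta.
\]

By~\eqref{eq:G}, for small $\ve$ we have
\[
	|\ip{f-G}{\psi}|\ge c\eta/3\ge t\,\|f-G\|_\D
\]
either just before or just after such a piece is subtracted, with a fixed $t>0$.
So for each $\psi\in\D$ there are at least $cKM^{4d}$ iterations of stage $j$ at which one of $\pm\psi$ satisfies~\ref{gs}.

Stage $j+1$ involves at most $CM^{4d}$ distinct atoms, because copies of a driving packet use the same atoms.
For large $K$ we can therefore assign these atoms, one at a time, to distinct admissible iterations of stage $j$.
At all other iterations we select an atom that maximizes the left-hand side of~\ref{gs}.
We now fix $K$ and $j_0$.

\medskip\noindent{\it Step 6. The first iterations.}
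It remains to get from $G_0=0$ to $H=f_0$ while selecting the atoms needed in stage $j_0$.
Let $\psi_1=g$, $\psi_2=g'$, and let $\psi_3,\dots,\psi_n$ be the shifts of $g$ that occur in that stage. They do not depend on $\ve$.
Let $G_i$ be the projection of $f$ onto the line spanned by
\[
	H_i:=g+(1-x_i)g',\qquad x_1=1,\quad x_2,\dots,x_{n-1}\in(0,1),\quad x_n=0.
\]

First take $\ve=0$.
For $1\le i<n$ the residual $f_0-G_i$ is nonzero and orthogonal to the positive function $H_i$. Hence it is not a multiple of an atom.
We can therefore choose $x_2,\dots,x_{n-1}$ successively so small that
\[
	E(G_i)<\min_{\lambda\in\R}E(G_{i-1}+\lambda\psi_i),\qquad 2\le i\le n.
\]
We can also ensure that $\ip{f_0-G_{i-1}}{\psi_i}\ne0$ for $1\le i\le n$.
For $i=1,2$ this product is positive.
For $i\ge3$ it vanishes for at most one value of $x_{i-1}$, since $\psi_i$ has a nonzero projection onto $\spn\{g,g'\}$.

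These finitely many strict conditions persist for small $\ve>0$, which we now fix.
After decreasing $t$, conditions~\ref{gs}--\ref{bo} and~\eqref{eq:upd} hold for $i\le n$ with $\ff_i=\pm\psi_i$. For $i=1$, condition~\ref{er} holds because $G_1$ is the result of the exact line search.
Since $f-H_n=R_{j_0}$, stage $j_0$ can begin.

Every atom is selected no later than it is used, so $G_m\in\spn\{\ff_1,\dots,\ff_m\}$.
In stage $j$ we have $m\le n+CKM^{4d}$, and~\eqref{eq:y} gives
\[
	a_m\le CM^{-4d-8r}=O(m^{-1-2r/d}).\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:err}}\label{sec:pr3}

The second inequality of Theorem~\ref{thm:lowerr} rests on a comparison of consecutive approximants. The same idea limits the accuracy of extensible quadrature rules, see~\cite{O}.

\begin{proof}[Proof of Theorem~\ref{thm:lowerr}]
Suppose that the first series converges. Then $\sum\delta_n<\infty$.
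The sequence $a_n+\sum_{i>n}\delta_i$ is non-increasing by~\eqref{eq:err}, so $a_n$ has a limit, which must be zero.
Thus $G_n\to x^*$, and Lemmas~\ref{lem:path} and~\ref{lem:step} give the first inequality.

If the second series converges, then again $G_n\to x^*$.
By~\eqref{eq:mon} we have $\|V_n\|\le\kappa^{-1/2}(\sqrt{a_n}+\sqrt{a_{n-1}})$, and Lemma~\ref{lem:path} gives the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharperr}(a)]
We modify the proof of Theorem~\ref{thm:sharp} by deleting the first term in~\eqref{eq:R}. Then $\|R_j\|\le\eta$.
In stage $j$ we subtract the driving packet of type $0$ and add it back, one piece per iteration, and we do this $KM^{3d}$ times.
We then subtract the at most $C$ many $Q$-packets given by~\eqref{eq:refine}, without regrouping them.

By Lemma~\ref{lem:vdc}, $\|y\|\le C\eta$ throughout the stage, so~\eqref{eq:y} holds.
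The element $R_{j_0}$ again corresponds to a measure of total variation at most $C\ve$ with absolutely continuous part $\ve K^{-1}d\theta$.
Hence Steps~3, 5, and~6 apply. They give~\ref{gs}, \ref{bo}, \eqref{eq:upd}, and $G_m\in\spn\{\ff_1,\dots,\ff_m\}$.
Moreover,
\[
	a_m\le C\eta^2=O(m^{-2-2\beta}).
\]
After division by $3$ we have $a_m=E(G_m)\le E(0)\le1$.
Since $E\ge0$, conditions~\eqref{eq:err} hold with $\delta_m=\min\{1,C'm^{-2-2\beta}\}$ for a suitable $C'$ and with $\epsilon_m=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharperr}(b)]
The idea is to keep in the residual one dominant atom, which controls the greedy selection, and to move it around the torus.

Put $c_0:=\hat g(0)$, and denote by $\ff^0$ the mean-zero part of an atom $\ff$.
We have $\ip{\ff^0}{\ff}=\|\ff^0\|_\D=\|g^0\|^2>0$.
Since $t<1$, there is $\ve\in(0,1)$ such that $\ff$ satisfies~\ref{gs} whenever a positive multiple of the residual lies within $\ve$ of $\ff^0$.
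By Lemma~\ref{lem:vdc},
\[
	B:=1+\sup_n\Big\|\sum_{i\le n}g_{\theta_i}^0\Big\|<\infty.
\]
Fix $K\ge2(B+1)/\ve$ and $A_0:=2K+36K^2/c_0$.

We construct $H_m=H_{m-1}+\ell_m\ff_m$ with $0<\ell_m\le3K$, and let $G_m$ be the projection of $c_0$ onto the line spanned by $H_m$.
If $H=c_0A+h$, where $A>0$ and $h$ has mean zero, then this projection is $G=\xi H$ with $0<\xi\le1/A$, and
\begin{equation}\label{eq:proj}
	c_0-G=\xi\Big(\frac{\|h\|^2}{c_0A}-h\Big),\qquad \|c_0-G\|\le\frac{\|h\|}{A}.
\end{equation}

We first run the exact RWRGA(co).
By~\eqref{eq:DT}, after finitely many iterations a positive multiple of the approximant has the form $H=c_0A_0+h_0$, where $h_0$ has mean zero and $\|h_0\|\le1$.
Next we select an atom $\sigma g_\theta$, $\sigma=\pm1$, that satisfies~\ref{gs}, and add $K\sigma g_\theta$ to $H$. We call this term the {\it marker}.

Let $\|g_\theta-g_{\theta'}\|\le\ve/4$. The following four iterations move the marker from $\theta$ to $\theta'$:
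\[
\begin{array}{c|c|c}
	\text{marker before the iteration}&\ff_m&\ell_m\\\hline
	K\sigma g_\theta&-\sigma g_\theta&3K\\
	-2K\sigma g_\theta&\sigma g_{\theta'}&3K\\
	K\sigma(3g_{\theta'}-2g_\theta)&-\sigma g_{\theta'}&2K\\
	K\sigma(g_{\theta'}-2g_\theta)&\sigma g_\theta&2K
\end{array}
\]
Any two points of $\T^d$ are joined by a bounded number of such moves.
We lead the marker through $\theta_1,\theta_2,\dots$ in this order.
When it leaves its $i$-th destination $\theta_i$, we use $\ell_m=2K+\sigma$ in the last row. This leaves an extra term $g_{\theta_i}$ in $H$.

After $n$ such terms have been left, we have $A\ge A_0-2K+n$, and $h$ differs from the mean-zero part of the marker by at most $B$.
Hence $\|h\|\le6K$ and $\|h\|^2/(c_0A)\le1$.
By~\eqref{eq:proj}, in each row of the table a positive multiple of the residual lies within
\[
	2\|g_\theta-g_{\theta'}\|+(B+1)/K\le\ve
\]
of $\ff_m^0$. So~\ref{gs} holds.

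Let $A_m$ and $\xi_m$ be the values of $A$ and $\xi$ after iteration $m$, and put $\lambda_m:=\xi_{m-1}\ell_m>0$.
Then $G_{m-1}+\lambda_m\ff_m=\xi_{m-1}H_m$, and exact rescaling turns this element into $G_m$.
Since $A_m\ge\max\{36K^2,cm\}$, formula~\eqref{eq:proj} gives
\[
	E(G_m)\le E(G_{m-1}+\lambda_m\ff_m)\le(9K/A_{m-1})^2\le\min\{1/2,\,Cm^{-2}\}.
\]
During the initial exact iterations we have $E(G_m)\le E(0)\le1$.
As $E\ge0$, all minimizations in both algorithms are performed to the required accuracy with $\delta_m=\min\{1,C'm^{-2}\}$ and $C'$ large enough.
The rescaling is exact, so $\epsilon_m=0$.
\end{proof}

\end{document}
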